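\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Pt}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Sol}{\mathrm{Sol}}

\begin{document}

\title{Normal forms of probabilistic automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A \emph{normal form} replaces each automaton by an equivalent one which depends only on the series it generates. Multiplicity automata have a normal form computable in polynomial time. We prove that probabilistic automata over two letters have one if and only if $\Pt=\NP$, although the normal form is not required to be minimal. Suppose that it may depend on a bound $n$ on the size of the input, and may even take $2^{n^\delta}$ values on each equivalence class. Then it is computable by polynomial size circuits if and only if $\NP\subseteq\Ppoly$. Probabilistic automata thus separate complete invariants from normal forms, a problem of Blass and Gurevich, under the weakest possible hypothesis. Without any hypothesis, no normal form can be computed by field operations. Finally, we show that it is undecidable whether a probabilistic automaton is residual, and whether it is equivalent to a residual one. This answers two questions of Denis and Esposito.
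\end{abstract}

\section{Introduction}

A learner in probabilistic grammatical inference observes words drawn from a distribution over $\Sigma^*$, a \emph{stochastic language}. It never observes the device which produced them. The usual devices are \emph{probabilistic automata} (PA), the automata-theoretic form of hidden Markov models~\cite{DDE05}, and it has long been known that very different ones can produce the same distribution~\cite{BK57}. One would like to single out one automaton for each distribution. A \emph{normal form} is a map $\Phi$ such that $\Phi(A)$ is equivalent to $A$, and $\Phi(A)=\Phi(B)$ whenever $A$ and $B$ are equivalent. The minimal deterministic automaton plays this role for regular languages.

When negative parameters are allowed, we obtain \emph{multiplicity automata} (MA), and linear algebra provides a normal form in polynomial time~\cite{Sch61,Tze92,DEH06}. At the other end, Denis and Esposito~\cite{DE06} showed that a language generated by a \emph{probabilistic residual automaton} (PRA) determines a unique minimal set of states. They remark in their conclusion that nothing of the kind is available for PA, and the same reason is given in~\cite{DEH06} for inferring MA instead. To our knowledge this remark has never been made into a theorem. It is known that minimising a PA is NP-hard~\cite{KW14} and may require irrational parameters~\cite{CKM16}. But a normal form need not be minimal, and these results do not exclude one with, say, quadratically many states.

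The question is also an instance of a general problem. The normal MA of a PA is a \emph{complete invariant}: it identifies the equivalence class, but it is not in general a member of the class. Blass and Gurevich~\cite{BG84} asked whether a polynomial time complete invariant always yields a polynomial time normal form, and showed that it does not relative to some oracle. The strongest unrelativised evidence we know of is due to Fortnow and Grochow~\cite{FG11}. They showed that a positive answer would give $\NP=\mathrm{UP}$, collapse the polynomial hierarchy and make factoring easy, and they left open whether it would give $\Pt=\NP$.

We prove that PA over two letters have a polynomial time normal form if and only if $\Pt=\NP$. The proof uses the fact that such a normal form must be polynomially bounded in the size of the smallest equivalent PA. One may therefore suspect that size is the only obstacle. We show that it is not. Give the algorithm a bound $n$ on the size of its input, let its output depend on $n$ and have any size polynomial in $n$, and ask only that it reduce each class to $2^{n^\delta}$ representatives, for a fixed $\delta>0$. This is still impossible unless $\NP\subseteq\Ppoly$. For both results the hypothesis is also necessary, in the uniform and in the non-uniform model respectively. We show moreover that PA are a hardest case of the size-bounded problem of Blass and Gurevich.

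Two further results need no hypothesis. First, there are equivalent four-state PA, one over $\Q(\sqrt2)$ and one over $\Q(\sqrt3)$, which are equivalent to no PA over $\Q$. Hence no normal form is computable by arithmetic operations and comparisons, whatever the time and the number of states allowed. The example refines the classical proof that $\R^+$ is not a Fatou extension of $\Q^+$~\cite{BR84}. Second, one cannot recognise the cases to which the residual theory applies: it is undecidable whether a five-state PA is a PRA, and whether a PA with at most seven states is equivalent to a PRA. Both problems were left open in~\cite{DE06}. By contrast, equivalence to a deterministic automaton is decidable~\cite{BS23}.

The complexity results rest on one construction. With a satisfiable Boolean formula we associate a stochastic language, such that every satisfying assignment yields a PA for the language and \emph{every} PA for the language yields a satisfying assignment. The idea comes from proof complexity. There, a satisfying assignment gives a short proof that a formula has no refutation~\cite{Pud03,AM20}, and an assignment can be read back from such a proof in resolution~\cite{AARK25}. Here the role of the proof is played by the stable cone of a PA~\cite{Hel65}. The passage to circuits adapts the covering argument of Ko~\cite{Ko83}, which has been used in a similar way for witness isolation~\cite{DKMW13}. The undecidability proofs start from the usual encoding of Post's problem by matrices (see~\cite{Rot24}) and from Turakainen's way of making matrices stochastic~\cite{Tur69}.

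Section~\ref{prelim} contains the definitions and a few standard facts. The language associated with a formula is studied in Section~\ref{formulas}. Normal forms are treated in Section~\ref{nf}: polynomial time in Subsection~\ref{ptime}, the size-bounded version in Subsection~\ref{bounded}, general equivalence relations in Subsection~\ref{general} and field operations in Subsection~\ref{fields}. Residual automata are the subject of Section~\ref{pra}.

\section{Preliminaries}\label{prelim}

\subsection{Rational series and automata}

A \emph{series} over a finite alphabet $\Sigma$ is a map $r:\Sigma^*\to\R$. For a word $u$, the series $\dot u r$ is defined by $\dot ur(w)=r(uw)$. A set of series is \emph{stable} if it is closed under these operations. The empty word is $\varepsilon$, and $<$ is the length-lexicographic order.

Let $K$ be a subfield of $\R$ and $K^+$ its set of nonnegative elements. A $K$-MA with finite set of states $Q$ is a triple $A=(\lambda,\mu,\gamma)$, where $\lambda\in K^{1\times Q}$, $\gamma\in K^{Q\times 1}$ and $\mu:\Sigma^*\to K^{Q\times Q}$ is a morphism. Its \emph{parameters} are the entries of $\lambda$, of $\gamma$ and of the $\mu(a)$, $a\in\Sigma$. It is a $K^+$-MA if they are nonnegative. The series of the automaton and of a state $q$ are
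$$r_A(w)=\lambda\mu(w)\gamma\quad\textrm{and}\quad r_{A,q}(w)=(\mu(w)\gamma)[q].$$
Two MA are \emph{equivalent} if they have the same series. A path is \emph{successful} if its initial, transition and terminal weights are all nonzero. An MA is \emph{trimmed} if every state lies on a successful path.

In algorithmic statements all parameters are rational and written in binary, and $\|A\|$ is the length of the code of $A$. From two $\Q^+$-MA, the usual constructions give in polynomial time $\Q^+$-MA for the sum of their series and for the Cauchy product $(rr')(w)=\sum_{uv=w}r(u)r'(v)$.

The \emph{cone} of an $\R^+$-MA $A$ is
$$C(A)=\Big\{\sum_{q\in Q}c_q\,r_{A,q}\ \Big|\ c_q\in\R^+\Big\}.$$
The following facts are in~\cite[Sections 2.4 and 2.5]{DE06}.

\begin{lemma}\label{cone}
The cone $C(A)$ contains $r_A$, is stable, and consists of nonnegative series. Given a $\Q^+$-MA $A$ and a $\Q$-MA $A'$, one can decide in polynomial time whether $r_{A'}\in C(A)$.
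\end{lemma}

\begin{proof}
The first statement follows from $r_A=\sum_q\lambda[q]r_{A,q}$ and $\dot a r_{A,q}=\sum_{q'}\mu(a)[q,q']r_{A,q'}$.

Let $A'=(\lambda',\mu',\gamma')$ and $\theta(w)=(\mu(w)\gamma,\mu'(w)\gamma')$. A breadth-first search finds words $w_1,\ldots,w_k$, shorter than the total number of states, whose images form a basis of the span of $\theta(\Sigma^*)$. The equation $r_{A'}(w)=\sum_qc_qr_{A,q}(w)$ is linear in $\theta(w)$. So it holds for all words if it holds for the $w_i$, and the existence of a solution $c\geq0$ is a linear program.\qed
\end{proof}

\subsection{Stochastic languages}

A \emph{stochastic language} is a nonnegative series $p$ whose sum $p(\Sigma^*)$ is $1$. Its \emph{residuals} are the languages $u^{-1}p=\dot up/p(u\Sigma^*)$, for $p(u\Sigma^*)\neq0$. A PA is a trimmed $\R^+$-MA such that $\sum_q\lambda[q]=1$ and $\gamma[q]+\sum_{a,q'}\mu(a)[q,q']=1$ for every $q$. It generates a stochastic language. It is a PRA if every $r_{A,q}$ is a residual of $r_A$.

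It is easier to build automata without these constraints and to restore them afterwards.

\begin{lemma}\label{normalise}
Let $A$ be a trimmed $K^+$-MA with $0<r_A(\Sigma^*)<\infty$. There is a PA over $K$, with the same states, which generates $r_A/r_A(\Sigma^*)$ and in which the series of each state $q$ is a positive multiple of $r_{A,q}$. When $K=\Q$ it is computable in polynomial time.
\end{lemma}

\begin{proof}
Let $M=\sum_a\mu(a)$. For states $q,q'$, choose words $u,v$ such that the number $c=(\lambda\mu(u))[q]\cdot(\mu(v)\gamma)[q']$ is positive. Then $c\sum_w\mu(w)[q,q']\leq\sum_wr_A(uwv)<\infty$. So $\sum_kM^k$ converges to $(I-M)^{-1}$, and $z=(I-M)^{-1}\gamma$ has positive entries in $K$. Since $z=\gamma+Mz$, the parameters
$$\frac{\lambda[q]\,z[q]}{\lambda z},\qquad\frac{\mu(a)[q,q']\,z[q']}{z[q]},\qquad\frac{\gamma[q]}{z[q]}$$
define the required PA.\qed
\end{proof}

We also reduce all alphabets to two letters. Let $\Gamma$ be an ordered alphabet with $|\Gamma|\geq2$ and let $d=\lceil\log_2|\Gamma|\rceil$. Let $\kappa$ be the morphism which codes the letters of $\Gamma$, in order, by the first words of $\{0,1\}^d$. Call a series $r$ over $\Gamma$ \emph{admissible} if it is nonnegative, nonzero, and bounded by a polynomial in the length of the word. It then defines a stochastic language $\langle r\rangle$ over $\{0,1\}$, which is zero outside $\kappa(\Gamma^*)$ and satisfies
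$$\langle r\rangle(\kappa(w))=\frac{4^{-d|w|}\,r(w)}{Z},\qquad Z=\sum_{w\in\Gamma^*}4^{-d|w|}r(w).$$

\begin{lemma}\label{code}
Let $r$ be admissible.
\begin{enumerate}
\item From a $\Q^+$-MA for $r$, one can compute in polynomial time a PA for $\langle r\rangle$.
\item From $\Gamma$ and a PA for $\langle r\rangle$, one can compute in polynomial time a $\Q^+$-MA, with the same states, for a positive multiple of $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, use states $(q,u)$, where $u$ is a binary word of length less than $d$. Give $(q,\varepsilon)$ the initial and terminal weights of $q$, and the other states none. A bit $b$ leads from $(q,u)$ to $(q,ub)$ with weight $1/4$ if $|ub|<d$, and to $(q',\varepsilon)$ with weight $\mu(a)[q,q']/4$ if $ub=\kappa(a)$. Trim and apply Lemma~\ref{normalise}. For the second item, assign to each letter $a$ the matrix $4^d\mu(\kappa(a))$.\qed
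\end{proof}

\subsection{Invariants and normal forms}\label{defs}

Let $\sim$ be an equivalence relation on binary words.
\begin{itemize}
\item A \emph{complete invariant} is a map $I$ such that $I(x)=I(y)$ iff $x\sim y$.
\item A \emph{normal form} is a complete invariant $\Phi$ such that $\Phi(x)\sim x$ for all $x$.
\item A \emph{bounded normal form of width $\omega$} is a map $\Phi(x,n)$, defined for $|x|\leq n$, such that $\Phi(x,n)\sim x$ and $\Phi(\cdot,n)$ takes at most $\omega(n)$ values on each class. Its complexity is measured in terms of $n$. When no width is mentioned, it is $1$.
\end{itemize}
These notions apply to PA through their codes, a word which codes no PA being alone in its class.

If $\sim$ is decidable in polynomial time, the least word equivalent to $x$ can be found by prefix search, in polynomial time with an NP oracle. This normal form is computable in polynomial time if $\Pt=\NP$, and by polynomial size circuits if $\NP\subseteq\Ppoly$. The following classical fact shows that this remark applies to PA.

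\begin{proposition}[\cite{Sch61,DEH06}]\label{invariant}
MA have a normal form which is computable by field operations and zero tests, and in polynomial time over $\Q$. In particular, PA have a polynomial time complete invariant.
\end{proposition}

\begin{proof}
Let $r=r_A$, which we may suppose nonzero. Let $U$ be the set of words $u$ such that $\dot ur$ is not a linear combination of the $\dot vr$ with $v<u$. It is closed under prefixes, and the $\dot ur$ with $u\in U$ form a basis of the span of all the $\dot wr$. So $|U|\leq|Q|$. Take $U$ as set of states, with initial weight $1$ on $\varepsilon$ and terminal weight $r(u)$ on $u$. The transitions from $u$ on $a$ are the coordinates of $\dot a(\dot ur)$ in the basis. This MA generates $r$ and depends only on $r$. It is computed by examining in increasing order the words $ua$, for $u$ already known to be in $U$. Each step solves a linear system, as in Lemma~\ref{cone}.\qed
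\end{proof}

\section{Stochastic languages associated with Boolean formulas}\label{formulas}

All formulas are in conjunctive normal form, with at least one variable and one clause. Let $F$ be a formula in the variables $x_1,\ldots,x_m$, and let $\|F\|$ be the length of its code. We first define a series $r_F$. We then show how to pass from satisfying assignments to automata for $r_F$, and back.

\subsection{The series $r_F$}

A \emph{configuration} is a pair $z=(x,e)$ with $x\in\{0,1\}^{m+1}$ and $e\in\N$. We identify $x$ with the integer $\sum_l2^{l-1}x_l$, so that the assignments of $F$ are the integers less than $2^m$. Write $\bar x_l=1-x_l$. For a clause $c$, let $c(x)$ be the sum of its literals, each of them being some $x_l$ or some $\bar x_l$. Thus $x$ falsifies $c$ iff $c(x)=0$.

The alphabet $\Gamma$ consists of the pairs $(i,c)$, where $1\leq i\leq m+1$ and $c$ is a clause of $F$. It acts on configurations by $(x,e)\cdot(i,c)=(x',e')$, where
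\begin{equation}\label{action}
x'_l=\begin{cases}x_l&\textrm{if }l>i,\\ 1&\textrm{if }l=i,\\ 0&\textrm{if }l<i,\end{cases}
\qquad e'=e+\sum_{l<i}\bar x_l+c(x).
\end{equation}
Let $z_0=(0,0)$. Let $E(w)$ and $X(w)$ be the values of $e$ and of $x_{m+1}$ at $z_0\cdot w$, and define
$$r_F=E-X.$$
A word can be read as an attempt to refute $F$, by running through the assignments and naming a falsified clause for each. Then $E$ counts the errors, and $X$ tells whether the attempt claims to have finished.

\begin{lemma}\label{step}
If $0\leq t<2^m$ and $t$ does not satisfy $F$, there is a letter $a$ such that $(t,0)\cdot a=(t+1,0)$.
\end{lemma}

\begin{proof}
Take $a=(i,c)$, where $i$ is the position of the lowest zero bit of $t$ and $c$ is a clause falsified by $t$.\qed
\end{proof}

Call a family $\phi_1,\ldots,\phi_n$ of integer valued functions on configurations \emph{closed} if for each letter $a$ there is a matrix $\mu(a)$ over $\N$ such that
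$$\phi_j(z\cdot a)=\sum_k\phi_k(z)\,\mu(a)[k,j]\quad\textrm{for all }z\textrm{ and }j.$$
In that case $\phi_j(z\cdot w)$ is the $j$th entry of $(\phi_1(z),\ldots,\phi_n(z))\mu(w)$. So if all the $\phi_k(z_0)$ are nonnegative, each series $w\mapsto\phi_j(z_0\cdot w)$ is generated by a $\Q^+$-MA with $n$ states.

The $2m+4$ functions $1$, $e$, $x_l$ and $\bar x_l$ will be called \emph{basic}. By~(\ref{action}) they form a closed family, which gives $\Q^+$-MA for $E$ and for $X$.

\subsection{From assignments to automata}

A satisfying assignment makes it possible to carry out the subtraction $E-X$ without negative parameters.

\begin{proposition}\label{build}
Given $F$ and a satisfying assignment $s$, one can compute in polynomial time a $\Q^+$-MA with at most $3m+5$ states which generates $r_F$.
\end{proposition}

\begin{proof}
Put $s_{m+1}=0$. For each $j\leq m+1$ such that $s_j=0$, let
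$$L_j=e-x_j+\sum_{l>j,\ s_l=1}\bar x_l .$$
For $e=0$, the inequalities $L_j\geq0$ are the usual linear description of the condition $x\leq s$. We have $L_j(z_0)\geq0$ and $L_{m+1}=e-x_{m+1}$. So it is enough to show that the basic functions and the $L_j$ together form a closed family. Let $a=(i,c)$.
\begin{itemize}
\item If $j>i$, the bits which occur in $L_j$ do not change. Hence
$$L_j(z\cdot a)=L_j(z)+\sum_{l<i}\bar x_l+c(x).$$
\item If $j<i$, then $x'_j=0$. Hence $L_j(z\cdot a)$ is a sum of basic functions of $z\cdot a$, and therefore of $z$.
\item If $j=i$, then $s_i=0$ and
$$L_i(z\cdot a)=e-1+c(x)+R,\quad\textrm{where }R=\sum_{l<i}\bar x_l+\sum_{l>i,\ s_l=1}\bar x_l.$$
Since $s_i=0$, the sum $R$ contains $\bar x_l$ for \emph{every} $l$ such that $s_l=1$. Choose a literal of $c$ which is true under $s$.
\begin{itemize}
\item Suppose it is $x_k$, with $s_k=1$. The term $x_k$ of $c(x)$ and the term $\bar x_k$ of $R$ cancel the constant $-1$.
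\item Suppose it is $\bar x_k$, with $s_k=0$. We group $e-1$, the term $\bar x_k$ of $c(x)$ and part of $R$ into
$$e-1+\bar x_k+\sum_{l>k,\ s_l=1}\bar x_l=L_k(z).$$
\end{itemize}
In both cases the remaining terms are basic functions of $z$.
\end{itemize}
These identities give the matrices $\mu(a)$ explicitly.\qed
\end{proof}

In particular $r_F\geq0$ when $F$ is satisfiable. Each letter increases $e$ by at most $3m$, and $r_F(aa)\geq2m-1>0$ for $a=(m+1,c)$. So $r_F$ is then admissible.

\subsection{From automata to assignments}

\begin{proposition}\label{extract}
Given $F$ and any $\Q^+$-MA $B$ which generates a positive multiple of $r_F$, one can compute a satisfying assignment of $F$ in time polynomial in $\|F\|+\|B\|$.
\end{proposition}

\begin{proof}
For $0\leq t\leq2^m$, let $r_t(w)$ be the value of $e-x_{m+1}$ at $(t,0)\cdot w$. The basic functions give a $\Q$-MA for $r_t$. By Lemma~\ref{cone}, the following algorithm runs in polynomial time.

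\medskip
\noindent\texttt{$t=0$, $t'=2^m$}

\noindent\texttt{while $t'-t>1$ do}

\noindent\texttt{~~~~$h=\lfloor(t+t')/2\rfloor$}

\noindent\texttt{~~~~if $r_h\in C(B)$ then $t=h$ else $t'=h$}

\noindent\texttt{end while}

\noindent\texttt{output $t$}
\medskip

We have $r_0=r_F\in C(B)$. We have $r_{2^m}\notin C(B)$, because $r_{2^m}(\varepsilon)=-1$. The loop preserves the conditions $r_t\in C(B)$ and $r_{t'}\notin C(B)$; no monotonicity is needed for this. So the output satisfies $t<2^m$, $r_t\in C(B)$ and $r_{t+1}\notin C(B)$. If $t$ did not satisfy $F$, Lemma~\ref{step} would give a letter $a$ with $\dot ar_t=r_{t+1}$. This is impossible since $C(B)$ is stable.\qed
\end{proof}

For satisfiable $F$, let $p_F=\langle r_F\rangle$. This stochastic language over $\{0,1\}$ depends on $F$ alone.

\begin{theorem}\label{main}
There are polynomial time algorithms $\Aut$ and $\Sol$ such that, for every satisfiable formula $F$:
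\begin{enumerate}
\item if $s$ satisfies $F$, then $\Aut(F,s)$ is a PA which generates $p_F$;
\item if $B$ is a PA which generates $p_F$, then $\Sol(F,B)$ satisfies $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemma~\ref{code} with Propositions~\ref{build} and~\ref{extract}.\qed
\end{proof}

\section{Normal forms of probabilistic automata}\label{nf}

Throughout this section, PA are over an alphabet of two letters.

\subsection{A polynomial time normal form exists only if $\Pt=\NP$}\label{ptime}

To apply a normal form to $p_F$ we need some PA for it, and this already requires a satisfying assignment. We therefore modify the language so that it always has a large PA, which is easy to write down, and has a small one exactly when $F$ is satisfiable.

Let $\#$ be a new letter and $N\geq1$ an integer. Define series over $\{\#\}$ by
$$U(\#^k)=2Nk,\qquad V(\#^k)=(k-N)^2,\qquad W(\#^k)=k^2+N^2,$$
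so that $W=U+V$. The map $(1,k,k^2)\mapsto(1,k+1,(k+1)^2)$ is given by a matrix over $\N$. Hence $U$ and $W$ have $\Q^+$-MA with three states and parameters of $O(\log N)$ bits. The series $V$ has a $\Q^+$-MA with $N+3$ states: a chain of $N$ states with terminal weights $N^2,\ldots,1^2$, which leads to the automaton for $k^2$. The next lemma, a standard argument on unary automata, shows that $V$ has no small one.

\begin{lemma}\label{unary}
If an $\R^+$-MA with $n$ states generates a positive multiple of $V$, then $N<2n^2$.
\end{lemma}

\begin{proof}
Suppose that $N\geq2n^2$, and take a successful path of length $N+n!$. Cut it at the first visit of each state, into at most $n$ pieces. Remove simple cycles from each piece until it repeats no state. We obtain a successful path of length $b<n^2$ which visits the same states. Thus
$$N+n!=b+\ell_1+\cdots+\ell_j,\qquad j\geq1,$$
where each $\ell_i\leq n$ is the length of a cycle which can be inserted into the new path any number of times.

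The greatest common divisor of the $\ell_i$ divides $n!$, and hence $N-b$. So $N-b$ lies in the subgroup generated by the $\ell_i$ modulo $\ell_1$. Every element of this subgroup is a sum of fewer than $\ell_1$ generators. Therefore $N-b$ is congruent modulo $\ell_1$ to a sum of $\ell_i$ which is less than $n^2$. As $N-b>n^2$, it is itself a sum of $\ell_i$. So there is a successful path of length $N$, although $V(\#^N)=0$.\qed
\end{proof}

Extend all our series by zero to the alphabet $\Gamma\cup\{\#\}$, and use Cauchy products to define
\begin{equation}\label{padded}
r_{F,N}=EU+XV=r_FU+XW.
\end{equation}
The first expression shows that $r_{F,N}$ is admissible for every $F$. Let $p_{F,N}=\langle r_{F,N}\rangle$.

\begin{proposition}\label{gap}
There is an integer $c_0$ such that the following hold for all $F$ and $N$.
\begin{enumerate}
\item A PA for $p_{F,N}$ can be computed in time polynomial in $\|F\|+N$.
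\item If $F$ is satisfiable, $p_{F,N}$ has a PA of size at most $(\|F\|+\log N)^{c_0}$.
\item If $F$ is unsatisfiable, every PA for $p_{F,N}$ has more than $\sqrt{N/2}$ states.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first item, apply Lemma~\ref{code} to the first expression in~(\ref{padded}). For the second, apply it to the second expression, using Proposition~\ref{build}.

Let $F$ be unsatisfiable. By Lemma~\ref{step}, some word $w\in\Gamma^*$ leads from $z_0$ to $(2^m,0)$. Then $E(w)=0$ and $X(w)=1$, so $r_{F,N}(w\#^k)=V(\#^k)$ for all $k$. A PA for $p_{F,N}$ with $n$ states gives a $\Q^+$-MA $(\lambda,\mu,\gamma)$ with $n$ states for a positive multiple of $r_{F,N}$. Apply Lemma~\ref{unary} to $(\lambda\mu(w),\mu(\#),\gamma)$.\qed
\end{proof}

\begin{theorem}\label{pnp}
Probabilistic automata have a polynomial time normal form if and only if $\Pt=\NP$.
\end{theorem}

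\begin{proof}
The ``if'' part was noted in Subsection~\ref{defs}. Let $\Phi$ be a polynomial time normal form, and let $c$ be an integer such that $\|\Phi(A)\|\leq\|A\|^c$ for all $A$. Given $F$, put $N=\|F\|^{2cc_0+1}$. Compute a PA $A$ for $p_{F,N}$, and the number $n$ of states of $\Phi(A)$. This takes polynomial time.

If $F$ is unsatisfiable, then $2n^2>N$. If $F$ is satisfiable, then $\Phi(A)=\Phi(A')$, where $A'$ is the small PA of Proposition~\ref{gap}. Hence
$$2n^2\leq2(\|F\|+\log N)^{2cc_0}\leq N$$
as soon as $\|F\|$ exceeds a constant. So comparing $2n^2$ with $N$ decides satisfiability.\qed
\end{proof}

\subsection{Bounded normal forms}\label{bounded}

The preceding proof says nothing about bounded normal forms, which never have to make an automaton smaller. We now use Theorem~\ref{main} instead. A normal form must forget from which assignment an automaton was built. It must therefore sometimes turn one satisfying assignment into another, and we arrange that the second one solves a formula which the first did not.

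\begin{theorem}\label{ppoly}
There is a constant $\delta>0$ such that the following are equivalent.
\begin{enumerate}
\item PA have a bounded normal form computable by polynomial size circuits.
\item PA have a bounded normal form of width $2^{n^\delta}$ computable by polynomial size circuits.
\item $\NP\subseteq\Ppoly$.
\end{enumerate}
\end{theorem}

\begin{proof}
The third condition implies the first by Subsection~\ref{defs}, and the first implies the second. We show that the second gives polynomial size circuits for satisfiability.

Fix a length $k\geq3$. We may suppose that a formula of length $k$ has its variables among $x_1,\ldots,x_k$. Choose a satisfying assignment $s(F)$ for each satisfiable formula $F$ of length $k$.

Let $T=(F_j^0,F_j^1)_{1\leq j\leq k}$ be a tuple of $2k$ formulas of length $k$. Give each of them its own copy of the variables. With new variables $y_1,\ldots,y_k$, let $G_T$ be the formula
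$$\bigwedge_{j=1}^k\big((y_j\vee F_j^0)\wedge(\neg y_j\vee F_j^1)\big),$$
where the new literals are distributed over the clauses. An assignment satisfies $G_T$ iff it satisfies $F_j^{y_j}$ for every $j$.

Let $b\in\{0,1\}^k$ be such that all the $F_j^{b_j}$ are satisfiable. Define a satisfying assignment $s_{T,b}$ of $G_T$ by setting $y=b$, using $s(F_j^{b_j})$ on the variables of $F_j^{b_j}$, and setting all other variables to $0$. There is an absolute integer constant $c_1$ such that $\Aut(G_T,s_{T,b})$ has size at most $n=k^{c_1}$. We take $\delta=1/(2c_1)$, so that $n^\delta=\sqrt k\leq k-1$. Let $\Phi$ be as in the second condition, and put
$$\Psi(T,b)=\Sol\big(G_T,\ \Phi(\Aut(G_T,s_{T,b}),n)\big).$$
By Theorem~\ref{main}, $\Psi(T,b)$ satisfies $G_T$.

Let $Y$ be any nonempty set of satisfiable formulas of length $k$. For a fixed $T\in Y^{2k}$, the $2^k$ automata $\Aut(G_T,s_{T,b})$ all generate $p_{G_T}$. So $\Psi(T,\cdot)$ takes at most $2^{k-1}$ values, and the $y$-part of $\Psi(T,b)$ differs from $b$ for at least half of the vectors $b$. Now draw $T\in Y^{2k}$ and $b$ uniformly and independently. There is an index $j$ such that, with probability at least $1/(2k)$, $\Psi(T,b)$ gives $y_j$ the value $1-b_j$. In that event it contains a satisfying assignment of $F_j^{1-b_j}$. By averaging, we can fix $b$ and all the formulas other than $F=F_j^{1-b_j}$ so that this still happens for a fraction at least $1/(2k)$ of the $F\in Y$.

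The assignment $s_{T,b}$ does not depend on $F$, and it satisfies $G_T$ whether or not $F$ is satisfiable. Build it into a circuit, together with the fixed formulas. We obtain a circuit of size polynomial in $k$, with a bound independent of $Y$. It takes $F$ as input and finds a satisfying assignment for a fraction at least $1/(2k)$ of $Y$.

Start with the set $Y$ of all satisfiable formulas of length $k$, which has at most $2^k$ elements. Remove those solved by the circuit, and repeat. Since $2^k(1-1/(2k))^{2k^2}<1$, no formula is left after $2k^2$ rounds. A formula of length $k$ is thus satisfiable iff one of these circuits returns an assignment which satisfies it.\qed
\end{proof}

Both theorems remain true if automata which differ by a renaming of their states are regarded as equal. Indeed, the first proof uses only the number of states of the normal form, and the second uses only its cone.

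\subsection{General equivalence relations}\label{general}

\begin{corollary}\label{bg}
Let ${\cal K}$ be the class of equivalence relations which have a polynomial time complete invariant.
\begin{enumerate}
\item Every relation in ${\cal K}$ has a polynomial time normal form iff $\Pt=\NP$.
\item If every relation in ${\cal K}$ which only relates words of equal length has a polynomial time normal form, then $\NP\subseteq\Ppoly$.
\item Every relation in ${\cal K}$ has a polynomial time bounded normal form iff PA have one.
\end{enumerate}
\end{corollary}

\begin{proof}
Equivalence of PA belongs to ${\cal K}$ by Proposition~\ref{invariant}.
\begin{enumerate}
\item This follows from Theorem~\ref{pnp} and Subsection~\ref{defs}.
\item Code a pair $(A,n)$ with $\|A\|\leq n$ by the code of $A$ followed by $10^{n-\|A\|}$. Relate two such words if they have the same length and their automata are equivalent, and leave all other words alone in their class. This relation is in ${\cal K}$, and a normal form for it gives a bounded normal form for PA. Apply Theorem~\ref{ppoly}.
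\item Let $\Phi$ be a polynomial time bounded normal form for PA, and let $I$ be a polynomial time complete invariant of some relation. Let $|x|\leq n$. The Cook--Levin construction gives a formula $F$, which depends only on $I(x)$ and $n$, whose satisfying assignments code the words $y$ with $|y|\leq n$ and $I(y)=I(x)$. Compute the assignment $s$ which codes $x$. Let $n'$ be a fixed polynomial in $\|F\|$ which bounds the size of $\Aut(F,s)$. Output the word coded by $\Sol(F,\Phi(\Aut(F,s),n'))$. It is equivalent to $x$ and depends only on $I(x)$ and $n$. The converse is immediate.\qed
\end{enumerate}
\end{proof}

The first two items could also be obtained from artificial relations, whose classes consist of the satisfying assignments of a formula and, for the first item, of one padded word. We have not found this observation in the literature. Section~\ref{formulas} shows that the same phenomenon occurs in the equivalence of probabilistic automata.

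\subsection{No normal form preserves the field of parameters}\label{fields}

We now allow real parameters and put no limit on time or size.

\begin{proposition}\label{twofields}
There is a stochastic language over $\{a,b\}$ which is generated by a four-state PA over $\Q(\sqrt2)$ and by a four-state PA over $\Q(\sqrt3)$, but by no PA over $\Q$.
\end{proposition}

\begin{proof}
Let $L=\Q(\sqrt2,\sqrt3)$, $\alpha=4+\sqrt2+\sqrt6$ and $\beta=4-\sqrt2+\sqrt6$. As $\sigma$ ranges over the four automorphisms of $L$, the pair $(\sigma\alpha,\sigma\beta)$ ranges over
$$(4+s\sqrt2+t\sqrt6,\ 4-s\sqrt2+t\sqrt6),\qquad s,t\in\{-1,1\}.$$
The four numbers $\sigma\alpha$ are positive and distinct, and $\alpha$ is the largest. Let $\tau$ be the automorphism which exchanges $\alpha$ and $\beta$. Writing $|w|_a$ for the number of occurrences of $a$ in $w$, define
$$\chi_\sigma(w)=(\sigma\alpha)^{|w|_a}(\sigma\beta)^{|w|_b}\quad\textrm{and}\quad\rho_x=\sum_\sigma\sigma(x)\chi_\sigma\ \textrm{ for }x\in L.$$
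The $\chi_\sigma$ form a basis of a stable real vector space ${\cal V}$. The values of $\rho_x$ are traces, hence rational, and a basis of $L$ over $\Q$ gives a basis of ${\cal V}$ made of series $\rho_x$. It follows that the $\rho_x$ are exactly the rational valued elements of ${\cal V}$.

Let $J_d=\left(\begin{smallmatrix}0&1\\ d&0\end{smallmatrix}\right)$. For a polynomial $P$, the upper left entry of $P(J_d)$ is $(P(\sqrt d)+P(-\sqrt d))/2$. Consider two MA, each made of two blocks of two states, indexed by $s=\pm1$. The first state of each block has initial and terminal weight $1$, and the second has none. The matrices of block $s$ are
\begin{align*}
\mu(a)&=(4+s\sqrt2)I+J_6,&\mu(b)&=(4-s\sqrt2)I+J_6&&\textrm{in the first MA},\\
\mu(a)&=4I+(\sqrt3+s)J_2,&\mu(b)&=4I+(\sqrt3-s)J_2&&\textrm{in the second}.
\end{align*}
Both MA have nonnegative parameters and generate $\rho_1/2$. Since $\sigma\alpha+\sigma\beta\leq8+2\sqrt6<16$, the series $16^{-|w|}\rho_1(w)$ has a finite sum. Let $p$ be the stochastic language proportional to it. Lemma~\ref{normalise} gives the two PA.

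Suppose that a PA over $\Q$ generates $p$. Multiplying its matrices by $16$, we get a $\Q^+$-MA $B$ with $\rho_1\in C(B)$. Let $C=C(B)\cap{\cal V}$. The vectors $c\geq0$ such that $\sum_qc_qr_{B,q}\in{\cal V}$ form a cone defined by rational linear conditions, which is therefore generated by finitely many rational vectors. Hence $C$ is generated by series $\rho_{x_1},\ldots,\rho_{x_k}$ with $x_i\in L\setminus\{0\}$. In particular $C$ is closed.

Each $\rho_{x_i}$ is nonnegative, and $\alpha^{-j}\rho_{x_i}(b^j)$ tends to $\tau(x_i)$ as $j\to\infty$. As $x_i\neq0$, we get $\tau(x_i)>0$. So every nonzero element of $C$ has a positive coordinate on $\chi_\tau$.

But $C$ is stable and contains $\rho_1$. It therefore contains the series
$$w\mapsto\alpha^{-j}\rho_1(a^jw)=\sum_\sigma(\sigma\alpha/\alpha)^j\chi_\sigma(w)$$
and their limit $\chi_{\mathrm{id}}$, whose coordinate on $\chi_\tau$ is zero. This is a contradiction.\qed
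\end{proof}

\begin{theorem}\label{nofield}
PA with real parameters have no normal form $\Phi$ such that the parameters of $\Phi(A)$ always lie in the field generated by those of $A$. In particular, none is computable by arithmetic operations, comparisons and rational constants.
\end{theorem}

\begin{proof}
The two PA of Proposition~\ref{twofields} would have a common normal form with parameters in $\Q(\sqrt2)\cap\Q(\sqrt3)=\Q$.\qed
\end{proof}

\section{Probabilistic residual automata}\label{pra}

The preceding results come from the freedom to choose a stable cone around a language $p$. The smallest such cone is the one generated by the residuals of $p$. By~\cite[Section 4.3]{DE06}, it is finitely generated iff $p$ is generated by a PRA. We show that neither this class of languages nor the class of PRA can be recognised.

\subsection{Automata associated with Post's problem}

We use the modified Post correspondence problem, which is undecidable~\cite{HU79}. An instance consists of two morphisms $g,h:\Gamma^*\to\{1,2\}^*$ and two words $u_0,v_0$. A \emph{solution} is a word $w$ such that $u_0g(w)=v_0h(w)$.

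Let $[u]$ be the value of $u\in\{1,2\}^*$ in base $3$; it determines $u$. The series
$$f_0(w)=[u_0g(w)]-[v_0h(w)]$$
vanishes exactly on the solutions. It has a three-state MA with $\lambda=(1,[u_0],[v_0])$, $\gamma=(0,1,-1)^t$ and
$$(y_0,y_1,y_2)\,\mu(a)=\big(y_0,\ 3^{|g(a)|}y_1+[g(a)]y_0,\ 3^{|h(a)|}y_2+[h(a)]y_0\big).$$
The six monomials of degree two in $y_0,y_1,y_2$ give a six-state MA for $f_1=2f_0^2-1$. This series is negative on the solutions and positive elsewhere.

Let $(\lambda,\mu,\gamma)$ be either of these MA, with series $f$ and $d$ states. Add a letter $\#$ with $\mu(\#)=\gamma\lambda$. For $y\in\R^d$ and $w_1,\ldots,w_k\in\Gamma^*$, we have
\begin{equation}\label{product}
y\,\mu(w_1\#\cdots\#w_k)\,\gamma=(y\mu(w_1)\gamma)\,f(w_2)\cdots f(w_k).
\end{equation}
Fix a simplex $S\subset\R^d$ with rational vertices and with $0$ in its interior. Multiply $\lambda$, $\gamma$ and all the matrices by small positive rationals, so that $\lambda\in S/2$, $|y\gamma|<1$ on $S$, and $S\mu(a)\subseteq S/2$ for every letter $a$. Equation~(\ref{product}) remains true up to a positive factor.

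Each letter acts on $S$ by $y\cdot a=y\mu(a)$. Let $\Delta$ be the alphabet $\Gamma\cup\{\#\}$, possibly enlarged by letters which send all of $S$ to a vertex. For $y\in S$ and $w\in\Delta^*$, define
$$\pi_y(w)=(2|\Delta|)^{-|w|}\big(1+(y\cdot w)\gamma\big).$$
This series is positive, has a finite sum, and is an affine function of $y$. Moreover $\dot a\pi_y=\pi_{y\cdot a}/(2|\Delta|)$. Let $p$ be the stochastic language proportional to $\pi_\lambda$. Its residual $u^{-1}p$ is proportional to $\pi_{\lambda\cdot u}$.

Let $Y$ be a finite set of rational points of $S$ which contains the vertices. Using barycentric coordinates for the transitions, we obtain a $\Q^+$-MA for $\pi_\lambda$ whose states have the series $\pi_y$, $y\in Y$. After trimming, Lemma~\ref{normalise} turns it into a PA for $p$.

Finally, $(2|\Delta|)^k\pi_y(a^k)$ tends to $1$ for $a\in\Gamma$, and $\pi_y(\varepsilon)=1+y\gamma$. Hence, for real $c_i$ and points $y,y^{(i)}$ of $S$,
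\begin{equation}\label{convex}
\pi_y=\sum_ic_i\pi_{y^{(i)}}\quad\Longrightarrow\quad\sum_ic_i=1\ \textrm{ and }\ y\gamma=\sum_ic_i\,y^{(i)}\gamma.
\end{equation}

\subsection{Residuality is undecidable}

\begin{theorem}\label{eqpra}
It is undecidable whether a PA over $\Q$ with at most seven states is equivalent to a PRA.
\end{theorem}

\begin{proof}
Use $f=f_1$ and $\Delta=\Gamma\cup\{\#\}$, and let $Y$ be the set of the seven vertices of $S$. We show that the cone generated by the $\pi_{\lambda\cdot u}$ is finitely generated iff the instance has a solution. Note that $\lambda\cdot u$ tends to $0$ as $|u|\to\infty$.

Suppose that there is no solution. By~(\ref{product}), $(\lambda\cdot u)\gamma>0$ for every $u$. If the cone were finitely generated, finitely many of the $\pi_{\lambda\cdot u}$ would generate it. By~(\ref{convex}), the numbers $(\lambda\cdot u)\gamma$ would then have a positive lower bound, which is false.

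Suppose that $w$ is a solution. Then $\lambda\cdot w\#=-c\lambda$ for some $c>0$, and so $\lambda\cdot w\#u=-c(\lambda\cdot u)$ for every $u$. Choose words $u_i$ such that the $\lambda\cdot u_i$ form a basis of the space $H$ spanned by all the $\lambda\cdot u$. The convex hull of the points $\lambda\cdot u_i$ and $\lambda\cdot w\#u_i$ is a neighbourhood of $0$ in $H$. It therefore contains $\lambda\cdot u$ for all but finitely many $u$. Since $\pi_y$ is affine in $y$, the cone is finitely generated.\qed
\end{proof}

\begin{theorem}\label{ispra}
It is undecidable whether a five-state PA over $\Q$ is a PRA.
\end{theorem}

\begin{proof}
Use $f=f_0$ and the simplex with vertices $(\pm2,1,0)$ and $(0,-1,\pm2)$. For each vertex $v$, put in $\Delta$ a letter $d_v$ which sends $S$ to $v$. Let $Y$ consist of the four vertices and of $0$, and choose the initial weights according to $\pi_\lambda=\frac12\pi_0+\frac12\pi_{2\lambda}$. The state $0$ is initial, the state $v$ is reached by $d_v$, and all states are terminal. So we obtain a PA with five states.

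The series of the state $v$ is $d_v^{-1}p$. Hence the PA is a PRA iff $\pi_0$ is proportional to some $\pi_{\lambda\cdot u}$. If $w$ is a solution, this holds because $\lambda\cdot w\#=0$.

Conversely, if it holds for $u$, then $(\lambda\cdot u)\gamma=0$ by~(\ref{convex}). Apply~(\ref{product}) to the part of $u$ which follows its last letter $d_v$, with $y=v$. If there is no such letter, apply it to $u$, with $y=\lambda$. We find a word $w\in\Gamma^*$ such that $f_0(w)=0$, or such that $v\mu(w)\gamma=0$ for a vertex $v=(y_0,y_1,y_2)$. The second case is impossible, since $v\mu(w)\gamma$ is a positive multiple of the odd integer
$$3^{|g(w)|}y_1-3^{|h(w)|}y_2+([g(w)]-[h(w)])\,y_0 .$$
So $w$ is a solution.\qed
\end{proof}

\section{Conclusion}

Equivalence of probabilistic automata is easy to decide, and each class has a name which is easy to compute. We have shown that choosing a member of the class is nevertheless as hard as satisfiability, even when another member is given. The reason is that the states of a PA carry information which cannot be efficiently recovered from its distribution, and which cannot be efficiently erased either. This supports the choice made in~\cite{DE06,DEH06} to infer multiplicity automata. Residual automata have a canonical set of states, but no algorithm can tell when they suffice.

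Several questions remain. Our proofs use exact equivalence, through words of exponential length, so they do not apply to maps which only return a PA close to the input in total variation. They need two letters and automata with cycles, and we do not know what happens over one letter or for finite languages. Finally, we do not know whether a polynomial time bounded normal form would imply $\Pt=\NP$. By Corollary~\ref{bg}, this question is the same for probabilistic automata as for all equivalence relations with a polynomial time complete invariant.

\begin{thebibliography}{DKMW13}

\bibitem[AARK25]{AARK25}
N.~Arteche, A.~Atserias, S.~F. de~Rezende, and E.~Khaniki.
\newblock The proof analysis problem.
\newblock In {\em FOCS}, 2025.

\bibitem[AM20]{AM20}
A.~Atserias and M.~M\"uller.
\newblock Automating resolution is {NP}-hard.
\newblock {\em Journal of the ACM}, 67(5), 2020.

\bibitem[BG84]{BG84}
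A.~Blass and Y.~Gurevich.
\newblock Equivalence relations, invariants, and normal forms.
\newblock {\em SIAM Journal on Computing}, 13(4):682--689, 1984.

\bibitem[BK57]{BK57}
D.~Blackwell and L.~Koopmans.
\newblock On the identifiability problem for functions of finite {M}arkov chains.
\newblock {\em Annals of Mathematical Statistics}, 28:1011--1015, 1957.

\bibitem[BR84]{BR84}
J.~Berstel and C.~Reutenauer.
\newblock {\em Les s\'eries rationnelles et leurs langages}.
\newblock Masson, 1984.

\bibitem[BS23]{BS23}
J.~P. Bell and D.~Smertnig.
\newblock Computing the linear hull: Deciding {D}eterministic? and {U}nambiguous? for weighted automata over fields.
\newblock In {\em LICS}, 2023. arXiv:2209.02260.

\bibitem[CKM$^+$16]{CKM16}
D.~Chistikov, S.~Kiefer, I.~Maru\v{s}i\'c, M.~Shirmohammadi, and J.~Worrell.
\newblock On restricted nonnegative matrix factorization.
\newblock In {\em ICALP}, 2016.

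\bibitem[DDE05]{DDE05}
P.~Dupont, F.~Denis, and Y.~Esposito.
\newblock Links between probabilistic automata and hidden {M}arkov models: probability distributions, learning models and induction algorithms.
\newblock {\em Pattern Recognition}, 38(9):1349--1371, 2005.

\bibitem[DE06]{DE06}
F.~Denis and Y.~Esposito.
\newblock Rational stochastic languages.
\newblock arXiv:cs/0602093, 2006.

\bibitem[DEH06]{DEH06}
F.~Denis, Y.~Esposito, and A.~Habrard.
\newblock Learning rational stochastic languages.
\newblock In {\em COLT}, 2006. arXiv:cs/0602062.

\bibitem[DKMW13]{DKMW13}
H.~Dell, V.~Kabanets, D.~van Melkebeek, and O.~Watanabe.
\newblock Is {V}aliant--{V}azirani's isolation probability improvable?
\newblock {\em Computational Complexity}, 22(2):345--383, 2013.

\bibitem[FG11]{FG11}
L.~Fortnow and J.~A. Grochow.
\newblock Complexity classes of equivalence problems revisited.
\newblock {\em Information and Computation}, 209(4):748--763, 2011.

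\bibitem[Hel65]{Hel65}
A.~Heller.
\newblock On stochastic processes derived from {M}arkov chains.
\newblock {\em Annals of Mathematical Statistics}, 36:1286--1291, 1965.

\bibitem[HU79]{HU79}
J.~E. Hopcroft and J.~D. Ullman.
\newblock {\em Introduction to Automata Theory, Languages, and Computation}.
\newblock Addison-Wesley, 1979.

\bibitem[Ko83]{Ko83}
K.~Ko.
\newblock On self-reducibility and weak {P}-selectivity.
\newblock {\em Journal of Computer and System Sciences}, 26(2):209--221, 1983.

\bibitem[KW14]{KW14}
S.~Kiefer and B.~Wachter.
\newblock Stability and complexity of minimising probabilistic automata.
\newblock In {\em ICALP}, volume 8573 of {\em LNCS}, pages 268--279, 2014.

\bibitem[Pud03]{Pud03}
P.~Pudl\'ak.
\newblock On reducibility and symmetry of disjoint {NP} pairs.
\newblock {\em Theoretical Computer Science}, 295:323--339, 2003.

\bibitem[Rot24]{Rot24}
G.~Rote.
\newblock Probabilistic finite automaton emptiness is undecidable.
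\newblock arXiv:2405.03035, 2024.

\bibitem[Sch61]{Sch61}
M.~P. Sch\"utzenberger.
\newblock On the definition of a family of automata.
\newblock {\em Information and Control}, 4:245--270, 1961.

\bibitem[Tur69]{Tur69}
P.~Turakainen.
\newblock Generalized automata and stochastic languages.
\newblock {\em Proceedings of the American Mathematical Society}, 21:303--309, 1969.

\bibitem[Tze92]{Tze92}
W.-G. Tzeng.
\newblock A polynomial-time algorithm for the equivalence of probabilistic automata.
\newblock {\em SIAM Journal on Computing}, 21(2):216--227, 1992.

\end{thebibliography}

\end{document}
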